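# Large-Scale LLM Inference under Arbitrary Traffic: When a Forecast-Free Gate Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large language model (LLM) inference, a GPU that processes a prompt (*prefill*) slows the output generation (*decode*) sharing that GPU. Lin et al. (2026) control this contention with a linear program built on known, constant arrival rates. We study their model under arbitrary arrival sequences, against a clairvoyant scheduler that knows every future arrival. The cluster has $n$ identical GPUs and holds at most $Kn$ requests, for a sufficiently large constant $K$. Token lengths are independent, with known means and bounded mean residual life. Waiting requests abandon at a common rate $\theta$.

Our admission rule favors requests whose decode-to-prompt ratio is closest to a ratio fixed by the hardware. It uses no arrival rates, prices or horizon. If a full GPU running a prefill earns at least as much as a full decode-only GPU, its regret per GPU per unit time over a horizon $T$ is $O(n^{-1/2}+T^{-1/2}+\theta^{1/2})$, uniformly over arrival sequences. For finitely many classes the bound is $O(n^{-1/2}+T^{-1}+\theta)$.

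We prove two converses for $\theta=0$. If the price condition fails and classes lie strictly on both sides of the hardware ratio, no online policy has vanishing regret. For nondegenerate prices and finite class sets, any online policy with vanishing regret must reproduce our rule's expected class-level admissions, to first order, on traffic that is early and small relative to its horizon.

## 1. Introduction

An LLM request first has its prompt processed and then generates its answer token by token. Serving systems batch the two phases together, and a prefill lengthens every iteration of its batch (Kwon et al. 2023, Agrawal et al. 2024). Lin et al. (2026) capture this in a many-server network whose GPUs are either *mixed* (one prefill and several decodes) or *solo* (decodes only). For Poisson arrivals and exponential service times, they derive occupancy targets from a steady-state linear program (LP). They show that a gate-and-route policy tracking these targets is asymptotically optimal.

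**Nonstationary traffic.** Production traffic changes in both volume and composition. To run on real traces, Lin et al. estimate arrival rates from a rolling window and re-solve the LP every ten seconds. They evaluate this controller by simulation. Their theorems do not cover it, and they do not say how much a better forecast could earn.

**The composition of the backlog.** Many different admission mixes keep a congested cluster fully busy. These mixes earn the same revenue now, but they leave different requests waiting. Which leftovers will be useful appears to depend on what arrives next. In other online allocation problems, this kind of uncertainty costs a constant fraction of revenue (Mehta et al. 2007, Ball and Queyranne 2009).

We therefore ask: ***Can a scheduler that knows nothing about future traffic earn as much as one that knows all of it?***

**Our approach.** We describe each request by its load on two resources. The loads are equal when its decode-to-prompt ratio matches that of a full mixed batch. Our *balanced gate* serves the requests nearest this ratio first, and uses the number of requests in the cluster to choose from which side. Extreme requests stay in the queue, where they can later be paired with each other or with new arrivals. To prove optimality, we construct resource prices backward in time by repeatedly replacing part of a concave function with a chord.

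**Our contributions.** All results concern identical GPUs, a sufficiently large residency limit proportional to $n$, and independent lengths with known means and bounded mean residual life.

1. *Optimality under arbitrary traffic.* Suppose a full mixed GPU earns at least as much as a full solo GPU. The gate's regret against a clairvoyant scheduler then vanishes as $n,T\to\infty$ and $\theta\to0$ (Theorem 1). The bound is nonasymptotic. It places no restriction on load, burstiness or the number of classes.

2. *One rule for many objectives.* Up to the same error, the gate maximizes every nonnegative concave load-based measure of admitted work at once. Under the price condition it approaches the stationary LP value without knowing the rates. For $\theta=0$ it also nearly minimizes load-weighted waiting time (Corollaries 1 and 2).

3. *Uniqueness.* Take $\theta=0$, nondegenerate prices and a nondegenerate finite class set. Every online policy with vanishing regret must make the same expected class-level admissions as the gate, to first order, on traffic that is early and small relative to its horizon (Theorem 2).

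4. *Necessity of the price condition.* Take $\theta=0$ and classes strictly on both sides of the balance ratio. If solo GPUs earn more than mixed ones, every online policy has asymptotic regret at least an explicit positive constant (Theorem 3).

### 1.1. Literature Review

The closest work is Lin et al. (2026), from which we take the service model, the revenue model and the division into a gate and a router. For constant rates they obtain exact asymptotic optimality with fixed, class-dependent abandonment rates and any prices. Our guarantee needs a small common abandonment rate and the price condition, so it does not contain theirs. Their trace replays have no abandonment. Under separate charging they prioritize the largest decode-to-prompt ratio, which is a different order from ours.

For a single GPU, Ao et al. (2025) give threshold policies tuned to arrival rates. Li, Wang and Si (2026) allow time-varying arrivals and prove fluid optimality of a $c\mu$ rule. Their limit is a single-server queue, so the question of pairing requests across two bottlenecks does not arise. Jaillet et al. (2025) rule out a constant competitive ratio for deterministic latency minimization under adversarial arrivals. BlendServe (Zhao et al. 2026) mixes compute-heavy and memory-heavy requests in an offline batch by scanning a sorted structure from its two ends. We scan outward from the balance point, an order that matters when further requests can arrive.

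For general networks with arbitrary inputs, Neely (2010) competes with a benchmark of bounded lookahead. Liang and Modiano (2018) show that sublinear regret and sublinear queues are incompatible against an unrestricted adversary, and obtain positive results by bounding the benchmark's backlog. Our benchmark has unlimited lookahead and an unrestricted prefill queue. Delaying it by one block, as we do in the proof, resembles their tracking argument.

Releasing jobs to regulate two workloads is due to Wein (1990), and Meyn (2003) studies pointwise optimal solutions of workload relaxations. The chord operation comes from Chacon and Walsh (1976). Selecting a central interval of a distribution with a prescribed mean is the *shadow* construction of Beiglböck and Juillet (2016). Our contribution is to show that this selection is optimal online, and that a simple feedback rule implements it in the stochastic cluster.

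### 1.2. Organization

Section 2 gives the model and Section 3 its relaxation. Section 4 presents the policy and the main theorem. Section 5 gives its consequences and converses, and Section 6 concludes. Proofs are in the electronic companion.

## 2. Problem Formulation

### 2.1. Token Processing on GPUs

Each of the $n$ GPUs has $B\ge2$ slots and runs at most one prefill. A mixed GPU processes $C/\tau$ prompt tokens per unit time and advances up to $B-1$ decodes, each at rate $1/\tau$. A solo GPU advances up to $B$ decodes, each at rate $\gamma$. As in Lin et al. (2026, Proposition 1), we assume

$$
\kappa:=\frac{B-1}{B\gamma\tau}\le1 .
$$

A request waits in the prefill queue until it is *admitted*, meaning that its prefill starts. After prefill it enters a common decode buffer, from which it can take any free slot.

### 2.2. The Stochastic Model

**Primitives.** A *trace* $\mathcal A$ is any finite list of requests $j$, each with an arrival time $t_j\in[0,T]$ and a class from a possibly infinite set $\mathcal I$. We take $T\ge1$, and the system starts empty. The class fixes the laws of the prompt length $\hat P_j$ and decode length $\hat D_j$. Their means are $P_j$ and $D_j$.

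**Assumption 1.** *All lengths are positive and independent, with means at least $1$. There is $L<\infty$ such that every length $\zeta$ satisfies $\mathbb E[\zeta-u\mid\zeta>u]\le L$ for all $u\ge0$ with $\mathbb P(\zeta>u)>0$.*

This includes the exponential model of Lin et al. and arbitrary token-count distributions bounded by a context window. A request that is out of service abandons at rate $\theta\in[0,1]$, independently of everything else.

**Admissible policies.** A request is *resident* from admission until departure. Let $N(t)$ count residents. Since their key–value caches occupy memory, we require

$$
N(t)\le Kn
$$

for a fixed integer $K$. This constraint is our addition to the model, and it applies to the benchmark as well.

A *clairvoyant* policy knows the whole trace at time $0$. It may randomize, idle, pause requests and move them between GPUs. It cannot discard a resident, and it learns realized lengths and patience times only as they expire. An *online* policy is one whose decisions up to each time $t$ use only the arrivals up to $t$. It may know $T$, the classes and the prices.

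**Revenue and regret.** Completing request $j$ earns $w_j=c_pP_j+c_dD_j$, where $c_p,c_d\ge0$. Let $R(\pi,\mathcal A)$ be the expected revenue of $\pi$ by time $T$, divided by $nT$. For online $\pi$, define

$$
\operatorname{Reg}(\pi):=\sup_{\mathcal A}\ \sup_{\pi'\text{ clairvoyant}}\bigl\{R(\pi',\mathcal A)-R(\pi,\mathcal A)\bigr\}.
$$

A full mixed GPU and a full solo GPU process token value at the respective rates

$$
\rho_m:=\frac{c_pC+c_d(B-1)}{\tau},\qquad \rho_s:=c_dB\gamma .
$$

The *price condition* is $\rho_m\ge\rho_s$. Lin et al. use $B=16$, $C=256$ and $\tau\approx0.033$ seconds, with solo iteration times from about $0.009$ to $0.022$ seconds. At these two extremes, the condition allows $c_d/c_p$ up to roughly $5.7$ and $28$. Their convergence experiments use $c_d/c_p=2$.

The letter $c$ denotes constants that depend only on $B,C,\tau,\gamma,L,K$ and the prices, unless stated otherwise.

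## 3. Fluid Relaxation and Dynamic Planning

**Two loads.** Associate with request $j$ the vector $v_j=(a_j,b_j)$ and the *type* $z_j$:

$$
a_j:=\frac{\tau P_j}{C},\qquad b_j:=(1-\kappa)a_j+\frac{D_j}{B\gamma},\qquad z_j:=\frac{b_j}{a_j+b_j}. \tag{1}
$$

Define the realized load $\hat v_j$ in the same way from $\hat P_j,\hat D_j$.

A mixed GPU removes $a$-load at rate $1$. Every GPU removes $b$-load at rate at most $1$, with equality when its slots are full. Indeed, a full mixed GPU removes $(1-\kappa)+\kappa$ per unit time, and a full solo GPU removes $B\gamma/(B\gamma)$. Substitution gives

$$
w_j=(\rho_m-\rho_s)a_j+\rho_sb_j,\qquad b_j-a_j=\frac{D_j-(B-1)P_j/C}{B\gamma}. \tag{2}
$$

The type increases with $D_j/P_j$ and equals $1/2$ at the *balance ratio* $(B-1)/C$. Call $j$ *prefill-heavy* if $z_j\le1/2$ and *decode-heavy* otherwise.

Let $z^-$ be the supremum of the prefill-heavy types in $\mathcal I$, or $0$ if there are none. Let $z^+$ be the infimum of the decode-heavy types, or $1$ if there are none. Put $\Delta:=z^+-z^-$. This gap is positive whenever $\mathcal I$ is finite.

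**Plans.** Fix $\Gamma\ge2$. A *plan* assigns to each request a deterministic measure $x_j$ on $[t_j,T]$ such that, for every request $j$ and interval $J\subseteq[0,T]$,

$$
\int e^{\theta(t-t_j)}x_j(dt)\le1,\qquad \sum_jx_j(J)\,v_j\le n\bigl((1+\Gamma\theta)|J|+\Gamma\bigr)(1,1). \tag{3}
$$

**Proposition 1 (Relaxation).** *There is a constant $\Gamma\ge2$ such that, for every trace and every clairvoyant policy, $x_j(J):=\mathbb P(j\text{ is admitted during }J)$ is a plan.*

We use this $\Gamma$ from now on.

**An example.** Take $\kappa>1/2$ and $\theta=0$, and ignore the allowance $\Gamma$, which becomes negligible when the example is scaled up. At time $0$ there are, per GPU, seven requests of load $(1,1)$, three of load $(2,1)$ and one of load $(1,4)$. The seven balanced requests carry total load $(7,7)$, and so do the four others. Either group fills the cluster during $[0,7]$.

Now let many requests of load $(1,2)$ arrive at time $7$, with $T=16$. If the balanced group went first, the three $(2,1)$ requests and three new ones carry $(9,9)$ and fill the remaining time. If the other group went first, the best remaining load is $(8,9)$. Keeping the cluster full is therefore not enough.

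## 4. Balanced Gate-and-Route Control

The policy has one threshold, an integer $K_1$ with $B<K_1<K$. Call a GPU *open* if it has no prefill and at least one free slot. At every arrival, phase completion or decode-buffer abandonment, first register all events occurring at that time. Then run the gate, followed by the router.

**Upstream (prefill) gate.** While some GPU is open and $N<Kn$, apply the first rule that is possible.

1. If $N<K_1n$, admit the waiting decode-heavy request with the **smallest** $D_j/P_j$.
2. Admit the waiting prefill-heavy request with the **largest** $D_j/P_j$.
3. Stop.

**Downstream (decode) routing.** Fill all remaining free slots from the decode buffer in first-come-first-served order.

Ties are broken by order of arrival and by GPU index. The resulting policy $\pi^{\mathrm{bal}}$ is online, event-driven and nonpreemptive.

For a function $\varphi$ on $[0,1]$, write $\varphi_j:=(a_j+b_j)\varphi(z_j)$ and $\|\varphi\|:=\sup|\varphi|$. Set

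$$
\eta:=\theta+\frac1T,\qquad \varepsilon:=\frac1{\sqrt n}+\min\Bigl\{\sqrt\eta,\ \frac\eta\Delta\Bigr\},
$$

with $\eta/0=\infty$.

**Theorem 1 (Optimality under arbitrary traffic).** *Let Assumption 1 hold. There are integers $K_0>K_1>B$, depending only on $B,C,\tau,\gamma,L$, such that the following hold for every $K\ge K_0$ and all $n\ge1$, $T\ge1$ and $\theta\in[0,1]$.*

*(a) For every trace, every plan $x$ and every continuous concave $\varphi\ge0$,*

$$
\mathbb E^{\pi^{\mathrm{bal}}}\!\sum_{j\text{ admitted by }T}\varphi_j\ \ge\ \sum_jx_j([0,T])\,\varphi_j-c\,\|\varphi\|\,nT\varepsilon .
$$

*(b) If $\rho_m\ge\rho_s$, then $\operatorname{Reg}(\pi^{\mathrm{bal}})\le c\,\varepsilon$.*

For finitely many classes and $\theta=0$, part (b) gives

$$
\limsup_{n\to\infty}\ T\operatorname{Reg}(\pi^{\mathrm{bal}})\le c/\Delta .
$$

In that limit, a perfect forecast is worth a bounded *total* amount per GPU, however long the horizon.

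Part (b) also holds when the two phases are charged separately. No policy earns more than the value it admits, and separate charging can only raise the gate's revenue.

## 5. Extensions: Waiting Times, Uniqueness and the Price Condition

Throughout this section, Assumption 1 holds and $K_1$ and $K\ge K_0$ are as in Theorem 1.

### 5.1. Stationary Traffic and Waiting Times

**Corollary 1 (Stationary traffic).** *Let finitely many classes arrive as independent Poisson processes of rates $n\lambda_i$, with $\theta\in(0,1]$ and $\rho_m\ge\rho_s$. Let $R^\star$ be the value of the steady-state LP of Lin et al. (2026). Then $\mathbb E\,R(\pi^{\mathrm{bal}},\mathcal A)\ge R^\star-c\varepsilon$, where $c$ also depends on $(\lambda_i)$.*

That LP has no residency limit. Under stationary traffic, the limit therefore costs at most $c\varepsilon$ relative to $R^\star$.

**Corollary 2 (Waiting times).** *Let $\theta=0$ and $\Delta>0$, and let $\varphi\ge0$ be continuous and concave. Let $\omega_j$ be the time that $j$ spends in the prefill queue during $[0,T]$. For every trace and clairvoyant policy $\pi'$,*

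$$
\frac1{nT}\sum_j\varphi_j\bigl(\mathbb E^{\pi^{\mathrm{bal}}}\omega_j-\mathbb E^{\pi'}\omega_j\bigr)\le c\,\|\varphi\|\Bigl(\frac1\Delta+\frac T{\sqrt n}\Bigr).
$$

The weights may be mean prompt lengths or, under the price condition, the revenues $w_j$. In sustained overload, normalized waiting time itself grows linearly in $T$. The gate's excess stays bounded when $n\to\infty$ first.

### 5.2. Uniqueness of the Admission Rule

The example in Section 3 is an instance of a general fact: later traffic can expose a departure from the gate's order.

**Theorem 2 (Uniqueness).** *Let $\theta=0$ and $\rho_m>\rho_s>0$. Let $\mathcal I$ be finite, with distinct ratios $D_i/P_i$, none equal to $(B-1)/C$. There are $\alpha,c>0$, depending also on the classes, with the following property.*

*Let $T\ge4$ and $1\le t\le T/2$. Take any trace with all arrivals in $[0,t]$ and $\sum_j(a_j+b_j)\le\alpha nT$. Let $u_i(\pi)$ be the expected number of class-$i$ requests admitted by time $t$. Then every online policy $\pi$ satisfies*

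$$
\max_{i\in\mathcal I}\frac{|u_i(\pi)-u_i(\pi^{\mathrm{bal}})|}{nT}\le c\,\bigl(\operatorname{Reg}(\pi)+\varepsilon\bigr).
$$

The theorem covers LP re-solving, static priorities and queue-length-based rules alike. Under its hypotheses, such a rule can have vanishing regret only by reproducing the gate's admissions.

### 5.3. Necessity of the Price Condition

**Theorem 3 (Forecasts are valuable when solo GPUs earn more).** *Let $\theta=0$ and $\rho_m<\rho_s$. Suppose $\mathcal I$ contains classes $1$ and $2$ with $a_1>b_1$ and $a_2<b_2$. Let $f_1,f_2>0$ solve $f_1v_1+f_2v_2=(1,1)$. Then every online policy satisfies*

$$
\operatorname{Reg}(\pi)\ \ge\ \frac{f_2\,(b_2-a_2)}{a_1/w_1+1/(\rho_s-\rho_m)}-c\,\varepsilon ,
$$

*where $c$ also depends on the two classes.*

For such workloads without abandonment, vanishing regret as $n,T\to\infty$ is thus attainable **if and only if** $\rho_m\ge\rho_s$.

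## 6. Conclusions

In a large cluster with bounded residency, patient requests and a long horizon, the price condition makes traffic forecasts asymptotically worthless. An ordering of requests and a threshold are enough to match a clairvoyant scheduler.

The results have limits. For fixed $\theta>0$ our bound does not vanish. We have not optimized the constants, including $K_0$, and we do not claim that the rates are tight. In sustained overload the gate can postpone extreme requests indefinitely, and Theorem 2 suggests that avoiding this has a revenue cost. Class-dependent patience, heterogeneous GPUs and the exact minimax regret for $\rho_m<\rho_s$ remain open.

---

# Electronic Companion

## EC.1. Proof of Proposition 1

**Lemma EC.1.** *Let $\zeta$ be the remainder of a length after a given amount of service, conditional on the length not being exhausted. Then $\mathbb E\zeta\le L$, $\mathbb E\zeta^2\le2L^2$ and $\mathbb Ee^{\zeta/(2L)}\le2$.*

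*Proof.* The remainder also has mean residual life at most $L$. Hence $G(u):=\mathbb E(\zeta-u)^+$ satisfies $G(0)\le L$ and $G\le-LG'$ almost everywhere. This gives $G(u)\le Le^{-u/L}$. Apply

$$
\mathbb Ef(\zeta)=f(0)+f'(0)G(0)+\int_0^\infty f''(u)G(u)\,du
$$

to $f(u)=u^2$ and $f(u)=e^{u/(2L)}$. ∎

A policy learns about a length only by seeing whether it has been exhausted. Given the observed history at a stopping time, the remaining lengths of the residents are therefore independent and satisfy Lemma EC.1. A decode that has not started retains its original law.

*Proof of Proposition 1.* Attach to $j$ an exponential patience clock for the prefill queue. For $t\ge t_j$, the process $e^{\theta(t-t_j)}\mathbf 1\{\text{the clock has not rung by }t\}$ is a martingale of mean one. Stopping it at the earlier of $T$ and the admission time gives the first inequality in (3).

The admission time of $j$ is independent of its lengths. So $\sum_jx_j(J)v_j$ is the expected realized load admitted during $J$. This load is either processed during $J$, still resident at the end of $J$, or abandoned during $J$. In each coordinate, the first part is at most $n|J|$. By Lemma EC.1 and the residency limit, the other two have expectations at most $cn$ and $c\theta n|J|$. ∎

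## EC.2. Proof of Theorem 1

We first show that the gate saturates a resource while requests heavy in that resource remain. We then construct prices that charge only for saturated resources.

**Deferred abandonment.** We reveal abandonments from the prefill queue only when needed. To apply rule 1 or rule 2, the gate *examines* the arrived, unexamined requests of the relevant side in priority order. It stops when it finds one still present or runs out of requests. This leaves its admissions unchanged. Call a request *pending* if it has arrived and has not been examined.

Let $e_j$ be the examination time of $j$. Let $\xi_j$ indicate that $j$ is present then, and hence admitted. Put $p_j:=e^{-\theta(e_j-t_j)}$ and define the cumulative loads

$$
\hat S:=\sum_{j\text{ examined}}\xi_j\hat v_j,\qquad S:=\sum_{j\text{ examined}}p_jv_j .
$$

Consider the filtration that reveals, at each examination, $\xi_j$ together with the lengths and buffer patience of $j$. The identity and time of the next examination are predictable in it, and $\xi_j$ has conditional mean $p_j$. Thus $\hat S-S$ is a martingale whose increments have conditional second moment at most $cp_j$. Also,

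$$
\mathbb E\sum_{j\text{ admitted by }T}\varphi_j=\mathbb E\sum_{e_j\le T}p_j\varphi_j . \tag{EC.1}
$$

**Saturation.**

**Lemma EC.2.** *There are $K_0>K_1>B$, depending only on $B,C,\tau,\gamma,L$, with the following property for $K\ge K_0$. For each closed interval $W\subseteq[0,T]$, there is an event of probability at least $1-c(1+|W|)/n$ on which, for all $[s,t]\subseteq W$:*

*(i) if some prefill-heavy request is pending at every moment of $[s,t]$, then $S_a(t)-S_a(s)\ge n(t-s)-cn$;*

*(ii) if some decode-heavy request is pending at every moment of $[s,t]$, then $S_b(t)-S_b(s)\ge n(t-s)-cn$.*

*Proof.* At one clock time the policy takes a sequence of steps: a registration of events, single examinations, and single decode starts. A *moment* is a clock time together with a position in this sequence. A clock time on its own refers to the end of the sequence.

*Step 1: balance equations.* Define four processes using realized lengths.

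- $U$ is the remaining $b$-load of the residents.
- $V$ is the sum over GPUs of the time until the GPU is open. This time is the remaining prefill time on a mixed GPU, the time to the first completion on a GPU with $B$ decodes, and zero otherwise.
- $Z$ is the prefill time forgone. It grows at a rate equal to the number of open GPUs. It also jumps with $V$ whenever the router gives a GPU its $B$th decode.
- $Y$ is the cumulative unused $b$-capacity minus the cumulative $b$-load abandoned from the buffer.

The process $Z$ is nondecreasing. The process $Y$ can increase only while the buffer is empty, which requires $N\le Bn$.

Let $X:=U-V$, and let $\delta$ denote the increment between two moments. Then

$$
\delta V=\delta\hat S_a+\delta Z-n\,\delta t,\qquad \delta U=\delta\hat S_b+\delta Y-n\,\delta t, \tag{EC.2}
$$

$$
\delta X=\delta(\hat S_b-\hat S_a)+\delta Y-\delta Z . \tag{EC.3}
$$

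*Step 2: the good event.* Since $a_j\ge\tau/C$, Proposition 1 bounds the expected number of admissions in $W$ by $cn(1+|W|)$. This number equals $\mathbb E\sum_{e_j\in W}p_j$. By Doob's inequality, outside an event of probability $c(1+|W|)/n$,

$$
\|\delta\hat S-\delta S\|_1\le n\quad\text{between any two moments of }W. \tag{EC.4}
$$

By Lemma EC.1 and Chernoff's bound, the sum of $k$ independent remaining lengths exceeds $2L(k+n)$ with probability at most $e^{-n}$. With $\lambda=1/(2L^2)$, an unstarted decode satisfies

$$
\mathbb Ee^{-\lambda\hat D}\le1-\lambda+\lambda^2L^2\le e^{-\lambda/2}.
$$

So the sum of $k$ such lengths is below $k/2-2L^2n$ with probability at most $e^{-n}$.

Conditionally on the observed history, apply the upper bound to the at most $Bn$ phases in service, and again to the at most $2N$ unfinished phases. Apply the lower bound to the at least $N-Bn$ buffered decodes. With conditional probability at least $1-3e^{-n}$,

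$$
0\le V\le c_1n,\qquad c_2N-c_1n\le U\le c_1(N+n), \tag{EC.5}
$$

where $c_1,c_2>0$ depend only on $B,C,\tau,\gamma,L$.

Do this at the start of $W$ and after each step that changes the residents or their placement. Each request causes at most four such steps, so their expected number is at most $cn(1+|W|)$. Between them $U$ and $V$ do not increase, while $N$ and the buffer are unchanged. Hence (EC.5) holds throughout $W$, outside an event of probability $cn(1+|W|)e^{-n}$.

Work on the event where (EC.4) and (EC.5) hold. There,

$$
c_2N-2c_1n\le X\le c_1(N+n).
$$

Choose $K_1>B$ and then $K_0>K_1$ so that

$$
c_2K_1\ge c_1(B+3)+1,\qquad c_2K_0>c_1(K_1+3)+1 .
$$

*Step 3: proof of (i).* If a prefill-heavy request is pending after a run of the gate, the run ended with no open GPU or with $N=Kn$. So $Z$ increases only when $N=Kn$.

As long as $N\ge K_1n$, only prefill-heavy requests are examined and $Y$ does not increase. Over such a stretch, including the step that ends it, (EC.3) and (EC.4) give

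$$
\delta X+\delta Z\le n . \tag{EC.6}
$$

Let $\sigma$ be the first moment of $[s,t]$ with $N<K_1n$, or $t$ if there is none. By (EC.6), $Z$ increases by at most $cn$ before $\sigma$.

After $\sigma$, the count $N$ cannot reach $Kn$ by time $t$. If it did, consider the stretch since it last rose to $K_1n$. Over that stretch,

$$
\delta X\ge\bigl(c_2K-c_1(K_1+3)\bigr)n>n,
$$

contradicting (EC.6). Hence $Z(t)-Z(s)\le cn$. Now (i) follows from (EC.2), (EC.4) and (EC.5).

*Step 4: proof of (ii).* While $N<K_1n$ and a decode-heavy request remains pending, only decode-heavy requests are examined and $Z$ is constant. Over such a stretch, including the registration step that begins it,

$$
\delta Y\le\delta X+n .
$$

All increases of $Y$ occur within these stretches. In each stretch containing an increase, consider the part from just before the stretch begins until the last increase ends. At the end of this part, $N\le Bn$. At its start, $N\ge K_1n$, unless the stretch begins at $s$. Therefore

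$$
\delta Y\le\bigl(c_1(B+3)+1-c_2K_1\bigr)n\le0 .
$$

For a stretch beginning at $s$, we start the part at $s$ and obtain $\delta Y\le cn$. Outside these parts $Y$ does not increase. Hence $Y(t)-Y(s)\le cn$, and (ii) follows from (EC.2), (EC.4) and (EC.5). ∎

**Prices from chords.** Fix an integer $m\ge1$. Put $h:=T/m$ and $q:=e^{-\theta h}$. Split time into blocks $J_1=[0,h]$ and $J_k=((k-1)h,kh]$ for $2\le k\le m$. Define

$$
S_k:=\sum_{e_j\in J_k}p_jv_j,\qquad \Lambda_k:=\sum_jx_j(J_k)v_j,\qquad \Lambda_0:=0 .
$$

Request $j$ is *passed over* in block $k$ if $t_j\le(k-1)h$ and $e_j>kh$.

**Lemma EC.3.** *On every sample path there are prices $y_k=(y_{k,a},y_{k,b})\ge0$, with $\|y_k\|_1\le2\|\varphi\|$, such that:*

*(i) $y_{k,a}=0$ unless a prefill-heavy request is passed over in block $k$, and $y_{k,b}=0$ unless a decode-heavy request is;*

*(ii) $\sum_{k<m}\|y_{k+1}-y_k\|_1\le c\|\varphi\|\min\{m,(1+\theta T)/\Delta\}$;*

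*(iii) every plan satisfies*

$$
\sum_{e_j\le T}p_j\varphi_j\ \ge\ q^2\sum_{k<m}\sum_jx_j(J_k)\varphi_j+\sum_{k=1}^my_k\cdot(S_k-q^2\Lambda_{k-1}).
$$

*Proof.* Set $\psi_{m+1}:=\varphi$. For $k=m,\dots,1$, let

$$
\chi_k:=(1-q)\varphi+q\psi_{k+1},
$$

and choose two *anchors*.

- The left anchor is $(z,\chi_k(z))$, where $z$ is the largest prefill-heavy type passed over in block $k$. If there is none, it is $(0,0)$.
- The right anchor is $(z,\chi_k(z))$, where $z$ is the smallest decode-heavy type passed over in block $k$. If there is none, it is $(1,0)$.

Let $\ell_k$ be the affine function through the anchors, and put

$$
\psi_k:=\min\{\chi_k,\ell_k\},\qquad y_k:=(\ell_k(0),\ell_k(1)).
$$

Then $(a_j+b_j)\ell_k(z_j)=y_k\cdot v_j$, and (i) holds by construction.

*Basic properties.* Suppose inductively that $\psi_{k+1}$ is concave with $0\le\psi_{k+1}\le\varphi$. Then $\chi_k-\ell_k$ is concave. It is nonnegative at both anchors, and zero at any anchor that comes from a request. So it is nonnegative between the anchors and nonpositive beyond an anchor that comes from a request.

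It follows that $\ell_k(0),\ell_k(1)\ge0$, which completes the induction. Since $1/2$ lies between the anchors, $\|y_k\|_1=2\ell_k(1/2)\le2\|\varphi\|$.

The gate examines each side outward from the balance point. Every request examined in block $k$ therefore has its type between the anchors. Hence

$$
\psi_k(z_j)=\begin{cases}\ell_k(z_j)&\text{if }j\text{ is examined in block }k,\\ \chi_k(z_j)&\text{if }j\text{ is passed over in block }k.\end{cases} \tag{EC.7}
$$

*Proof of (ii).* The bound $c\|\varphi\|m$ is immediate. For the other bound, note that

$$
\psi_k-\psi_{k+1}\le(1-q)\varphi\le\theta h\|\varphi\|.
$$

At any fixed $z$, the sequence $\psi_k(z)$ thus has total variation at most $(1+2\theta T)\|\varphi\|$.

The points $z^-$ and $z^+$ always lie between the anchors, so $\ell_k=\psi_k$ at both. If $\Delta>0$, each coordinate of $y_k$ is a fixed linear combination of $\psi_k(z^-)$ and $\psi_k(z^+)$, with coefficients at most $1/\Delta$ in absolute value. This proves (ii).

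*Proof of (iii).* Define the surplus $g_k:=\varphi-\psi_k\ge0$. It satisfies

$$
g_{m+1}=0,\qquad g_k=\max\{qg_{k+1},\ \varphi-\ell_k\}.
$$

Thus $q^kg_k(z_j)$ is nonincreasing in $k$. By (EC.7), it does not change from $k$ to $k+1$ when $j$ is passed over in block $k$.

Let $r$ be the least index in $\{1,\dots,m+1\}$ with $t_j\le(r-1)h$, and set $G_j:=q^rg_r(z_j)$. If $x_j(J_k)>0$, then $k+1\ge r$. For $k<m$, this gives $(\varphi-\ell_{k+1})(z_j)\le q^{-(k+1)}G_j$. By the first inequality in (3),

$$
q^2\sum_{k<m}x_j(J_k)(\varphi-\ell_{k+1})(z_j)\le G_j\sum_{k<m}x_j(J_k)q^{-(k-1)}\le e^{\theta t_j}G_j . \tag{EC.8}
$$

If $j$ is not examined by $T$, it is passed over in blocks $r,\dots,m$. Then $G_j=0$.

Otherwise $j$ is examined in some block $k\ge r-1$. We have $G_j\le q^kg_k(z_j)$: by monotonicity if $k=r-1$, and with equality if $k\ge r$. Since $e_j\le kh$, (EC.7) gives

$$
e^{\theta t_j}G_j\le p_jg_k(z_j)=p_j(\varphi-\ell_k)(z_j).
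$$

Combine these bounds with (EC.8), multiply by $a_j+b_j$ and sum over $j$. Rearranging gives (iii). ∎

*Proof of Theorem 1(a).* Suppose $1/3\le h\le\sqrt n$. Group the blocks into windows of $\lceil\sqrt n/h\rceil$ consecutive blocks, the last possibly shorter. There are at most $1+T/\sqrt n$ windows, each of length at most $2\sqrt n$. We bound the last sum in Lemma EC.3(iii) one window and one coordinate at a time.

If the event of Lemma EC.2 fails for a window $W$, its contribution is at least $-c\|\varphi\|n|W|$ by (3). This happens with probability at most $c/\sqrt n$.

If the event holds, write

$$
y_{k,a}=\int_0^{2\|\varphi\|}\mathbf 1\{y_{k,a}>\lambda\}\,d\lambda .
$$

For each $\lambda$, the blocks of $W$ with $y_{k,a}>\lambda$ form maximal runs. By Lemma EC.3(i), a prefill-heavy request is pending at every moment of a run. On a run of length $l$, Lemma EC.2 and (3) give

$$
\sum_{k\text{ in the run}}(S_{k,a}-q^2\Lambda_{k-1,a})\ge nl-cn-n\bigl((1+\Gamma\theta)l+\Gamma\bigr)\ge-cn(1+\theta l).
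$$

The integral over $\lambda$ of the number of runs is at most $2\|\varphi\|$ plus the variation of $y_{k,a}$ within $W$. The $b$-coordinate is handled in the same way.

These bounds hold path by path, so it does not matter that the prices depend on the future. Summing over windows and using Lemma EC.3(ii),

$$
\mathbb E\sum_ky_k\cdot(S_k-q^2\Lambda_{k-1})\ge-c\|\varphi\|nT\Bigl(\frac1{\sqrt n}+\eta+\min\Bigl\{\frac1h,\frac\eta\Delta\Bigr\}\Bigr).
$$

By (3), omitting the plan's last block and multiplying by $q^2$ costs at most $c\|\varphi\|n(h+\theta hT)$. With (EC.1), the total shortfall is therefore at most

$$
c\|\varphi\|nT\Bigl(\frac1{\sqrt n}+\eta h+\min\Bigl\{\frac1h,\frac\eta\Delta\Bigr\}\Bigr).
$$

Take $m=\lceil T/h_0\rceil$, first with $h_0=1$ and then with $h_0=\min\{\sqrt n,\eta^{-1/2}\}$. In both cases $1/\sqrt2\le h_0\le T$, so $h\in[h_0/2,h_0]\subseteq[1/3,\sqrt n]$. The two choices give the two terms in the minimum defining $\varepsilon$. ∎

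*Proof of Theorem 1(b).* At most $Kn$ admitted requests are unfinished at $T$, and at most $\theta KnT$ abandon in expectation. Since $\eta\le c\varepsilon$, for any prices we have

$$
nT\,R(\pi^{\mathrm{bal}},\mathcal A)\ge\mathbb E\sum_{j\text{ admitted by }T}w_j-cnT\varepsilon . \tag{EC.9}
$$

Take $\varphi(z)=(\rho_m-\rho_s)(1-z)+\rho_sz$. It is nonnegative by the price condition, and $\varphi_j=w_j$ by (2). A clairvoyant policy earns at most the value $\sum_jx_j([0,T])w_j$ of its plan from Proposition 1. Part (a) and (EC.9) finish the proof. ∎

## EC.3. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The LP of Lin et al. has prefill occupancies $\bar x_i$ and decode occupancies $\bar y_{m,i},\bar y_{s,i}$. It maximizes $\sum_iw_if_i$, where $f_i=(\bar y_{m,i}/\tau+\gamma\bar y_{s,i})/D_i$. With $\bar x=\sum_i\bar x_i$, its constraints imply

$$
f_i\le\frac{\bar x_i}{a_i}\le\lambda_i,\qquad \bar x\le1,\qquad \sum_i\bar y_{m,i}\le(B-1)\bar x,\qquad \sum_i\bar y_{s,i}\le B(1-\bar x).
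$$

An optimal solution therefore satisfies $\sum_if_ia_i\le1$ and

$$
\sum_if_ib_i\le(1-\kappa)\bar x+\kappa\bar x+(1-\bar x)=1 .
$$

In each of the first $\lfloor T\rfloor$ unit intervals, let $\nu_i$ be the number of class-$i$ arrivals. Give each of them mass $\min\{1,nf_i/\nu_i\}$ at its arrival time. This is a plan for every realized trace, because $\Gamma\ge2$.

Moreover, $\mathbb E\min\{\nu_i,nf_i\}\ge nf_i-\sqrt{n\lambda_i}$. So the plan's expected value is at least $nT(R^\star-c\varepsilon)$. Apply Theorem 1(a) and (EC.9) conditionally on the trace. ∎

*Proof of Corollary 2.* Without abandonment,

$$
\sum_j\varphi_j\omega_j=\int_0^T\Bigl(\sum_{t_j\le t}\varphi_j-\sum_{j\text{ admitted by }t}\varphi_j\Bigr)dt .
$$

The gate does not use the horizon, so Theorem 1(a) applies at every $t\in[1,T]$. It bounds the gate's expected excess in the integrand by $c\|\varphi\|n(t/\sqrt n+1/\Delta)$. For $t<1$, (3) bounds the excess by $c\|\varphi\|n$. Integrate over $t$. ∎

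## EC.4. Proof of Theorem 2

For a function $F$ of the load vector, let

$$
H(F):=\sum_{i\in\mathcal I}\bigl(u_i(\pi^{\mathrm{bal}})-u_i(\pi)\bigr)F(v_i).
$$

For each class $k$, define $F_k(a,b):=\min\{a/a_k,\ b/b_k\}$. The functions $a$, $b$ and $F_k$ all have the form $(a+b)\varphi(z)$ with $\varphi$ nonnegative, continuous and concave. Theorem 1(a) at horizon $t$ has an error term no larger than the one at horizon $T$. Therefore

$$
H(a),\ H(b),\ H(F_k)\ \ge\ -cnT\varepsilon . \tag{EC.10}
$$

We obtain a matching upper bound on $H(F_k)$ by extending the trace.

**The extended trace.** Suppose $k$ is decode-heavy. Add $\lceil nT/b_k\rceil$ class-$k$ requests at time $t+1$. Neither online policy changes its behavior up to time $t$. Put $\beta:=w_k/b_k$ and $T':=T-t-1\ge T/4$. Let

$$
Q:=\sum_j(w_j-\beta b_j)^+,
$$

where the sum is over the original trace.

**An upper bound for $\pi$.** After time $t$, the policy $\pi$ admits expected $b$-load at most $nT'+cn$. Each request admitted then has value at most $\beta b_j+(w_j-\beta b_j)^+$, and the second term vanishes for the added requests. Its total revenue is therefore at most

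$$
\sum_iu_i(\pi)\min\{w_i,\beta b_i\}+Q+\beta nT'+cn . \tag{EC.11}
$$

**A competing plan.** Follow the gate's expected admissions on $[0,t]$. On $(t+1,T]$, admit at constant rates all remaining mass of the original requests with $w_j>\beta b_j$. Add enough new class-$k$ mass to bring the $b$-load on that interval to $nT'$.

The $a$-load on that interval is at most $\alpha nT+(a_k/b_k)nT'$. So the construction is possible and gives a plan whenever $\alpha\le(1-a_k/b_k)/4$. Its value is

$$
\sum_iu_i(\pi^{\mathrm{bal}})\min\{w_i,\beta b_i\}+Q+\beta nT' . \tag{EC.12}
$$

By Theorem 1(a) and (EC.9), the gate earns at least (EC.12) minus $cnT\varepsilon$ on the extended trace.

**Comparison.** By (2),

$$
\min\{w_i,\beta b_i\}=\rho_sb_i+(\rho_m-\rho_s)a_kF_k(v_i).
$$

Subtracting (EC.11) from (EC.12) gives

$$
\rho_sH(b)+(\rho_m-\rho_s)a_kH(F_k)\le nT\bigl(\operatorname{Reg}(\pi)+c\varepsilon\bigr).
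$$

Together with (EC.10) and $\rho_m>\rho_s$, this yields

$$
|H(F_k)|\le cnT\bigl(\operatorname{Reg}(\pi)+\varepsilon\bigr). \tag{EC.13}
$$

If $k$ is prefill-heavy, then $b_k<a_k$ by hypothesis. Repeat the argument with the two coordinates exchanged, taking $\beta=w_k/a_k$ and $\alpha\le(1-b_k/a_k)/4$. Now

$$
\min\{w_i,\beta a_i\}=(\rho_m-\rho_s)a_i+\rho_sb_kF_k(v_i),
$$

and $\rho_s>0$ gives (EC.13) again.

Finally,

$$
F_k(v_i)=\frac{b_i}{a_k}\min\Bigl\{\frac{a_i}{b_i},\frac{a_k}{b_k}\Bigr\}.
$$

The numbers $a_i/b_i$ are positive and distinct. The matrix of their pairwise minima is the covariance matrix of Brownian motion at distinct positive times, so it is invertible. Hence the matrix $(F_k(v_i))$ is invertible, and (EC.13) for all $k$ proves the theorem. ∎

## EC.5. Proof of Theorem 3

Put $\varsigma:=\rho_s-\rho_m>0$, so that $w=\rho_sb-\varsigma a$. Both classes satisfy

$$
\frac{w_1}{a_1}a_i\le w_i\le\frac{w_2}{b_2}b_i .
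$$

Let $t:=f_2b_2T$, which is less than $T$. Consider two traces.

- Trace I has $\lceil nTf_i\rceil$ requests of class $i$ at time $0$, for $i=1,2$.
- Trace II has the same requests, and $\lceil nT/b_2\rceil$ more of class $2$ at time $t$.

An online policy $\pi$ behaves identically on the two traces before time $t$. Write the expected $a$-load it admits before $t$ as $nt-d$.

**Trace I.** Admitting class $i$ at rate $nf_i$ is a plan with total $b$-load $nT$. By Theorem 1(a) with $\varphi(z)=z$, the gate leaves expected $b$-load at most $cnT\varepsilon$ unadmitted. By (EC.9), it earns the value of the whole trace up to $cnT\varepsilon$.

By (3), $\pi$ leaves expected $a$-load at least $d-\Gamma n$ unadmitted. Hence

$$
nT\operatorname{Reg}(\pi)\ge\frac{w_1}{a_1}\,d-cnT\varepsilon . \tag{EC.14}
$$

**Trace II.** Admitting only class $2$, at rate $n/b_2$, is a plan. It uses $nTf_2$ requests before time $t$, and its $a$-load accrues at a rate below $n$. A clairvoyant policy may ignore class $1$ and run the gate on class $2$. By Theorem 1(a) with $\varphi(z)=z$ and (EC.9), it earns at least $nTw_2/b_2-cnT\varepsilon$.

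By (3), $\pi$ earns at most

$$
\rho_snt-\varsigma(nt-d)+\frac{w_2}{b_2}\,n(T-t)+cn .
$$

Since $w_2/b_2=\rho_s-\varsigma a_2/b_2$, subtraction gives

$$
nT\operatorname{Reg}(\pi)\ge\varsigma\bigl(nTf_2(b_2-a_2)-d\bigr)-cnT\varepsilon . \tag{EC.15}
$$

Multiply (EC.14) by $a_1/w_1$, divide (EC.15) by $\varsigma$, and add. The terms in $d$ cancel, which gives the stated bound. ∎
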